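\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asm}{Assumption}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Approximately Optimal Delivery and User Association in Heterogeneous Wireless Networks with Nested Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caching at pico base stations (BSs) relieves the wireless backhaul of a heterogeneous wireless network (Hetnet). When files are forwarded one at a time, the optimal association gives each pico BS two serving regions, one for cached files and one for uncached files. In this paper, we ask how small the total delivery time can be under arbitrary codes, and whether the second region is still needed. We assume Gaussian links, disjoint pico cells, disjoint macro and pico times, large batches in which repeated requests are rare, and nested (possibly coded) caches. First, we determine the minimum time to within a power gap that depends only on the spread of the signal-to-noise ratios (SNRs), and not on the numbers of BSs, users or files. The expression is explicit and asymptotically exact at high SNR. Next, we show that one explicit serving region per pico BS gives the same guarantee, provided that each backhaul link is at least as strong as the macro links in its cell and that the user rates have a joint density. For a given pico time, this region depends on neither the cache nor the backhaul rate. Then, under these conditions and a common hit probability $S$, we show that the largest high-SNR gain of coding across files over forwarding with superposition is the factor $1+S(1-S)$. Finally, we solve exactly, at every SNR, a network in which a hit probability of $1/2$ is as good as a full cache.
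\end{abstract}

\section{Introduction}

In a heterogeneous wireless network (Hetnet), low-power pico base stations (BSs) transmit simultaneously while the macro BS is silent. Hanly, Liu and Whiting \cite{HLW} describe the best division of time and users between the two tiers by a continuous linear program. Cui, Lai, Hanly and Whiting \cite{CLHW} add caches and a wireless backhaul that consumes macro time. They prove that each pico BS should store the most popular files, and should serve cached files over a larger region than uncached ones. The BS that serves a user then depends on what the user requests.

In these works each transmission carries one file to one receiver. However, a pico BS with a strong backhaul link can decode whatever the macro BS sends to the users in its cell, and those users can decode part of what the pico BS sends to others. It is therefore natural to ask whether the two regions are forced by the network, or only by forwarding. An answer requires the minimum total time over all codes.

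Several works study such limits. Without caches, the cut-set bound is approximately achievable in Gaussian relay networks with one destination \cite{ADT} or many \cite{KRV,LKK}. These results cover every topology, but their gaps grow with the number of nodes, and their relays know nothing about the messages in advance. With caches, \cite{AST} treats one macro BS and one small cell over a binary fading channel, and \cite{KGS} treats one relay and one user. In \cite{KACSP}, the authors consider many full-duplex relays in a fully connected network whose links have equal strength at high signal-to-noise ratio (SNR). They find the optimum when there are at most four relays and users in total, and in certain ranges of cache size. Unequal link strengths are treated in \cite{JLEC}, for one hop with caches at the receivers. Note that none of these works determines the limit for the network of \cite{CLHW}, in which many cached relays serve users with arbitrary pairs of macro and pico rates.

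In this paper, we determine this limit for nested caches, to within a power gap independent of the size of the network. Nested caches include every placement at a single pico BS, identical placements, and most popular caching with any cache sizes. As in \cite{CLHW}, pico cells are disjoint, macro and pico times are disjoint, and repeated requests are not exploited. Delay is unconstrained. We prove a lower bound that allows coded cache contents, and approach it by most popular caching and a linear code that mixes cached and uncached files. Under the backhaul assumption of \cite{CLHW} and a density condition, the code needs only one serving region per pico BS. We then find the largest possible gain from mixing files, and give a condition under which further cache is useless at high SNR. The mixing gain occurs even with one cache, no user caches and distinct requests, so it differs from the gain of coded caching \cite{MAN}.

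Our proofs use several known ideas. Combining packets for receivers that overhear is the principle of \cite{COPE}. Letting the source compute the signals of the relays comes from \cite{KRV,LKK}. The order in which our converse reveals the caches follows the acyclic bound of index coding \cite{BBJK}, and the resulting inequalities resemble those of \cite{KTA}.

\section{System Model}

We use the topology of \cite{CLHW}. A macro BS covers an area that is partitioned into $\mathcal K_0,\mathcal K_1,\dots,\mathcal K_L$. Pico BS $l\in\{1,\dots,L\}$ covers $\mathcal K_l$, and no pico BS covers $\mathcal K_0$. The demand at location $\xi$ is $\lambda(d\xi)$ bit/sec. Write $\lambda_l\triangleq\lambda(\mathcal K_l)$ and $\lambda_S\triangleq\sum_{l=0}^L\lambda_l\in(0,\infty)$.

There are $W$ complex channel uses per second, each belonging to macro time or to pico time. During macro time, the macro BS is heard by all users and pico BSs. During pico time, all pico BSs transmit, and pico BS $l$ is heard only by the users in $\mathcal K_l$. A link with SNR $s$ maps the input $X$ to $\sqrt s\,X$ plus independent $\mathcal{CN}(0,1)$ noise, and its \emph{rate} is $\log_2(1+s)$. Each BS has unit average power over its own channel uses. The macro rate at $\xi$ is $R_0(\xi)$, the pico rate at $\xi\in\mathcal K_l$ is $R_l(\xi)$, and the backhaul rate of pico BS $l$ is $B_l$. The rates are measurable and lie in $[R_{\min},R_{\max}]$, where $R_{\min}>0$.

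The macro BS holds $N$ files with popularities $p_1\ge\dots\ge p_N$. Each file consists of $M$ chunks of $D$ bits, and all bits are independent and uniform. A \emph{batch} consists of $K$ independent requests and is known to all nodes. Each request has a location drawn from $\lambda/\lambda_S$ and, independently, asks for any given chunk of file $n$ with probability $p_n/M$. We take $K/M\to0$, so that repeated requests give no gain.

Before the batch is drawn, pico BS $l$ stores an arbitrary function $Z_l$ of the library, of at most $C_lMD$ bits, where $C_l\in\{0,\dots,N\}$. The caches are \emph{nested} if the pico BSs can be ordered so that each cache is a function of the next. Let $S_l\triangleq\sum_{n\le C_l}p_n$. Under most popular caching, we call a request from $\mathcal K_l$ a \emph{hit} if it is for a file $n\le C_l$, and a \emph{miss} otherwise.

\section{Problem Formulation}

For each batch, a scheme specifies $n_0$ macro and $n_1$ pico channel uses, in any order, together with encoders and decoders. The macro input is a function of the library. The input of pico BS $l$ is a function of $Z_l$ and of what it has received so far. Each user decodes from everything that it hears.

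\begin{Prob}[Optimal Caching and Coded Delivery]\label{prob:main}
Call $\tau$ achievable if there is a sequence of schemes with nested caches along which $K,D\to\infty$, $K/M\to0$, the probability that some user errs tends to zero, and
\[
\limsup\ \frac{\lambda_S\,\mathbb E[n_0+n_1]}{WKD}\le\tau .
\]
Find the infimum $\tau^\circ$ of the achievable times.
\end{Prob}

Thus $\tau^\circ$ is the time needed to serve one second of demand. We write $\tau^\circ(\gamma_0,\gamma_1)$ for this infimum when the macro and pico powers are multiplied by $\gamma_0$ and $\gamma_1$. The rates always refer to the original powers.

We shall reduce Problem~\ref{prob:main} to a problem in the macro time $t$ and the pico time $f$. For $a,r\ge0$ and $l\ge1$, define
\begin{align}
\Lambda_0(a)&\triangleq\lambda\{\xi\in\mathcal K_0:R_0(\xi)\le a\},\nonumber\\
\Lambda_l(a,r)&\triangleq\lambda\{\xi\in\mathcal K_l:R_0(\xi)\le a,\ R_l(\xi)\le r\},\nonumber\\
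Q_l(a,r)&\triangleq\Lambda_l(a,r)+\mathbf 1\{B_l\le a\}(1-S_l)\big(\Lambda_l(a,\infty)-\Lambda_l(a,r)\big).\nonumber
\end{align}

\begin{Prob}[Reduced Problem]\label{prob:cut}
\begin{align}
T\triangleq\min_{t,f\ge0}\quad&t+f\nonumber\\
\text{s.t.}\quad&\Lambda_0(a)+\sum_{l=1}^LQ_l(a,r_l)\le W\Big(at+f\sum_{l=1}^Lr_l\Big),\quad a,r_1,\dots,r_L\ge0.\label{eq:cut}
\end{align}
\end{Prob}

Note that \eqref{eq:cut} is not an ordinary cut-set bound. When $B_l\le a$, it treats pico BS $l$ as a source for the hits and as a receiver for the misses. The feasible set is closed and nonempty, so the minimum exists. The constraints separate over the cells. With $\Phi_l(a,f)\triangleq\sup_{r\ge0}[Q_l(a,r)-Wfr]$, we have
\begin{equation}
T=\min_{f\ge0}\Big\{f+\sup_{a>0}\frac{\Lambda_0(a)+\sum_{l=1}^L\Phi_l(a,f)}{Wa}\Big\}.\label{eq:T}
\end{equation}
The objective in \eqref{eq:T} is a supremum of affine functions of $f$ with slopes $1-\sum_lr_l/a$. Hence it is convex, and $r_l/a$ plays the role of the association threshold $\rho_l$ of \cite{CLHW}.

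For comparison, we also consider delivery that does not mix files.

\begin{Prob}[Forwarding]\label{prob:fwd}
Cache the most popular files. Let $x^1_l(\xi),x^0_l(\xi)\in[0,1]$ be the fractions of the hits and of the misses at $\xi$ that pico BS $l$ serves, and put $x_l\triangleq S_lx_l^1+(1-S_l)x_l^0$. Pico BS $l$ carries the load $x_l(\xi)\lambda(d\xi)$ at rate $R_l(\xi)$. The macro BS carries all remaining demand at rate $R_0(\xi)$, and the load $(1-S_l)x_l^0(\xi)\lambda(d\xi)$ at rate $B_l$. For a given BS, let $F(a)$ be its load at rates at most $a$. It needs time $\int dF(a)/(Wa)$ under time division, and we assign it time $\sup_{a>0}F(a)/(Wa)$ under superposition. Minimize the macro time plus the largest pico time. Denote the two optimal values by $\tau^*$ and $T_{\rm fw}$, respectively.
\end{Prob}

Here $\tau^*$ is the optimum of \cite{CLHW}. The time assigned under superposition is the usual high-SNR time of a degraded broadcast channel (see Appendix C).

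\section{Optimality Properties}

\subsection{Minimum Total Time}

We first bound the time of every scheme from below, and then construct a scheme that meets \eqref{eq:cut}.

\begin{Lem}\label{lem:conv}
If $\tau$ is achievable with power factors $(\gamma_0,1)$, then there are $t,f\ge0$ with $t+f\le\tau$ such that, for all $a,r_1,\dots,r_L\ge0$,
\[
\Lambda_0(a)+\sum_{l=1}^LQ_l(a,r_l)\le Wt\log_2\big(1+2\gamma_0(2^a-1)\big)+Wf\sum_{l=1}^Lr_l .
\]
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

A \emph{packet of level $a$} is a string of $D$ bits that a BS delivers to all of its receivers with rate at least $a$. For a batch, let $\hat Q_l(a,r)$ count the users in $\mathcal K_l$ with $R_0\le a$ and $R_l\le r$, together with, when $B_l\le a$, the misses in $\mathcal K_l$ with $R_0\le a$ and $R_l>r$. Its mean is $KQ_l(a,r)/\lambda_S$.

\begin{Lem}\label{lem:code}
Let $k\ge0$ and $2^D>K2^K$. Under most popular caching, the requests from $\mathcal K_l$ in any batch can be served by macro packets followed by pico packets, with levels in $[R_{\min},R_{\max}]$, as follows. For every $r$, pico BS $l$ sends at most $kr$ packets of level at most $r$. For every $a$, the number of macro packets of level at most $a$ is
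\begin{equation}
\max_{r\ge0}\big[\hat Q_l(a,r)-\lfloor kr\rfloor\big].\label{eq:count}
\end{equation}
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Note that a single code attains \eqref{eq:count} at all levels. Define
\[
\Gamma\triangleq1+\ln\frac{2^{R_{\max}}-1}{2^{R_{\min}}-1},
\]
which depends only on the ratio of the largest to the smallest SNR. The two lemmas lead to the main result.

\begin{Thm}\label{thm:main}
For all $L$, demands, rates, popularities and cache sizes, the minimum time with nested caches satisfies
\[
\tau^\circ(\Gamma,\Gamma)\le T\le\tau^\circ(\tfrac12,1).
\]
At the original powers,
\[
\frac{T}{1+1/R_{\min}}\le\tau^\circ\le\frac{T}{1-(\log_2\Gamma)/R_{\min}},
\]
where the last inequality requires $R_{\min}>\log_2\Gamma$. Both upper bounds on $\tau^\circ$ are achieved with most popular caching.
\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

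\begin{Rem}[Exactness]
By \emph{high SNR} we mean $R_{\min}\to\infty$ with $\log R_{\max}=o(R_{\min})$. In this limit $\tau^\circ/T\to1$, uniformly in all other parameters. In the deterministic model of \cite{ADT}, a receiver with integer rate $R$ sees the top $R$ input bits. There the same proofs give $\tau^\circ=T$. Indeed, the observation in Appendix A has entropy at most $n_0a+n_1\sum_lr_l$, and the packets of Lemma~\ref{lem:code} fit directly on the input bits.
\end{Rem}

\subsection{Optimal Serving Region}

We now turn to the association. The first part of the following assumption is also made in \cite{CLHW}.

\begin{Asm}\label{asm}
For each $l\ge1$, we have $R_0(\xi)\le B_l$ on $\mathcal K_l$, and the pair $(R_0,R_l)$ has a joint density under the restriction of $\lambda$ to $\mathcal K_l$.
\end{Asm}

Let $\psi_l(a,f)\triangleq\max_{0\le r\le R_{\max}}[\Lambda_l(a,r)-Wfr]$, and let $\theta_l(a,f)$ be the largest maximizer. Define
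\begin{equation}
\mathcal A_l(f)\triangleq\big\{\xi\in\mathcal K_l:R_l(\xi)>\theta_l(R_0(\xi),f)\big\}.\label{eq:region}
\end{equation}

\begin{Lem}\label{lem:region}
Under Assumption~\ref{asm}, $\theta_l(a,f)$ is nondecreasing in $a$. In addition, for all $a,r,f\ge0$,
\begin{align}
\lambda\{\xi\in\mathcal K_l\setminus\mathcal A_l(f):R_0(\xi)\le a\}&=\psi_l(a,f),\label{eq:out}\\
\lambda\{\xi\in\mathcal A_l(f):R_l(\xi)\le r\}&\le Wfr.\label{eq:in}
\end{align}
\end{Lem}

\begin{Thm}\label{thm:region}
Suppose that Assumption~\ref{asm} holds, and let $f$ be optimal in \eqref{eq:T}. Then the upper bounds of Theorem~\ref{thm:main} are achieved by schemes with the following properties.
\begin{enumerate}
\item Apart from $o(K)$ users in expectation, each user in $\mathcal A_l(f)$ decodes from pico packets alone, and each other user in $\mathcal K_l$ is sent one macro packet, whatever file it requests.
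\item Given $f$, the contents of these macro packets and of the pico packets depend on neither the caches nor the backhaul rates.
\end{enumerate}
\end{Thm}
\begin{IEEEproof}Lemma~\ref{lem:region} and Theorem~\ref{thm:region} are proved in Appendix D.\end{IEEEproof}

\begin{Rem}[Optimal Structure]
A user outside $\mathcal A_l(f)$ receives from the macro BS its chunk minus a combination of the pico packets that it will overhear. The pico BS decodes this macro packet too. If the request is a hit, the pico BS removes the chunk and learns one equation in its own future packets. A hit outside the region therefore carries backhaul traffic for the misses inside it. This is why cached files need no region of their own. Popularity, cache sizes and backhaul rates affect \eqref{eq:region} only through the number $f$.
\end{Rem}

\subsection{Impact of Coding and Cache Size}

Our scheme differs from that of \cite{CLHW} in using superposition and in mixing files. The next theorem separates the two effects.

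\begin{Thm}\label{thm:gain}
Suppose that Assumption~\ref{asm} holds and that $S_l=S\in(0,1)$ for all $l$. Then
\[
T\le T_{\rm fw}\le\big(1+S(1-S)\big)T,\qquad
T_{\rm fw}\le\tau^*\le\Big(1+\ln\frac{R_{\max}}{R_{\min}}\Big)T_{\rm fw}.
\]
For every $S$, the factor $1+S(1-S)$ is best possible, even when $L=1$.
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

In \cite{CLHW}, a larger hit probability always lowers the total time for a given positive pico time. In contrast, $T$ can reach its full-cache value early. One reason is that backhaul traffic can be superposed on the signals of weaker users, an idea used for cache filling in \cite{Ding}.

\begin{Cor}\label{cor:sat}
Let $(t_N,f_N)$ solve Problem~\ref{prob:cut} for full caches. Put $\bar R_0\triangleq\sup_\xi R_0(\xi)$ and $B\triangleq\min_lB_l$. If $B\ge\bar R_0$ and
\[
\sum_{l=1}^L(1-S_l)\lambda_l\le Wt_N(B-\bar R_0),
\]
then $T=t_N+f_N$. Moreover, whenever $T=t_N+f_N$, Theorem~\ref{thm:main} holds without the restriction to nested caches.
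\end{Cor}
\begin{IEEEproof}
For $a<B$, constraint \eqref{eq:cut} does not involve the caches. For $a\ge B$, its left side exceeds the full-cache left side at $\bar R_0$ by at most $\sum_l(1-S_l)\lambda_l\le Wt_N(a-\bar R_0)$. So $(t_N,f_N)$ is feasible. It is optimal because $Q_l\ge\Lambda_l$. Finally, full caches are nested and can simulate any placement, so the lower bounds for full caches apply to all placements.
\end{IEEEproof}

In other cases, caches that are not nested may allow coded multicasting on the backhaul \cite{MAN}. We make no optimality claim against such placements.

\section{Numerical Examples}\label{sec:ex}

We evaluate two networks in closed form. Both have $L=1$, $\mathcal K_0=\emptyset$ and $B_1=R$. Time is measured in units of $\lambda_S/(WR)$.

In the first network, every user has pico rate $R$. A fraction $\phi\le S$ of the demand is \emph{shadowed} and has macro rate $\epsilon R$, where $0<\epsilon\le1/2$. The rest is \emph{open} and has macro rate $R$. Under forwarding, a shadowed miss costs two units and every other request costs one. Thus $\tau^*=1+\phi(1-S)$.

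Since $\phi(1-S)\le(1-\phi)S$, all but $o(K)$ shadowed misses $w$ can be paired with open hits $w'$. The macro BS sends $w\oplus w'$. The pico BS removes $w'$ and sends $w$. The shadowed user receives $w$, and the open user overhears $w$ and recovers $w'$. The other open users are served by the macro BS, and the shadowed hits by the pico BS. Every packet has level $R$, so the time is $1$ at the original powers.

Conversely, take $a=r_1=R$ in Appendix A. The set $\mathcal V_1$ is then empty, so the output $Y'$ and the factor $2$ can be dropped, which gives $t+f\ge1$. Therefore $\tau^\circ=1$ at every SNR, and \eqref{eq:cut} gives $T=1$ as well. For $\phi=S=1/2$, coding reduces the time from $5/4$ to $1$, which is also the minimum with a full cache.

In the second network, every user has macro rate $R$ and pico rate $2R$, and $S=1/2$. Forwarding achieves $\tau^*=3/4$ by giving the hits to the pico BS and the misses to the macro BS. If the association ignores the requested file, so that $x_1^0=x_1^1$, forwarding needs time $1$. Now fix any region that holds half of the demand, and pair the misses inside it with the hits outside it. This takes $t=1/2$ and $f=1/4$. Since \eqref{eq:cut} requires $t\ge1/2$ and $t+2f\ge1$, one region attains $T=3/4$.

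\section*{Appendix A: Proof of Lemma~\ref{lem:conv}}

Fix a scheme, a batch, and $a,r_1,\dots,r_L$. Let $\mathbf w$ be the library and $w_u$ the chunk requested by user $u$. Let $\mathcal U$ consist of the users with $R_0\le a$ that lie in $\mathcal K_0$, or that lie in some $\mathcal K_l$ and have $R_l\le r_l$. Let $\mathcal J\triangleq\{l:B_l\le a\}$. For $l\in\mathcal J$, let $\mathcal V_l$ consist of the users in $\mathcal K_l$ with $R_0\le a$ and $R_l>r_l$.

First, we couple the noises. Let $Y$ and $Y'$ be two outputs of the macro BS with SNR $s\triangleq\gamma_0(2^a-1)$, and let $Y_l$ be an output of pico BS $l$ with SNR $2^{r_l}-1$. Their noises are independent. An output with a smaller SNR can be generated from any of these by scaling and adding independent noise. In this way, generate the macro outputs of the users with $R_0\le a$ from $Y$, the outputs of the pico BSs in $\mathcal J$ from $Y'$, and the pico outputs of the users of $\mathcal U$ in $\mathcal K_l$ from $Y_l$.

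The decision of a user depends only on the library, its own noises and the noise of its own pico BS. These have their original joint law, so each user's error probability and each BS's power are unchanged. Put $O\triangleq(Y,Y',Y_1,\dots,Y_L)$, and let $\Omega$ collect all noises other than those of $O$. Then $\Omega$ is independent of $\mathbf w$.

Next, we bound the information in $O$ from above. Given $\mathbf w$, $\Omega$ and the past of $O$, the current inputs are determined and the current noises of $O$ are fresh. So $h(O\mid\mathbf w,\Omega)$ equals the entropy of these noises. Bound $h(O\mid\Omega)$ by the Gaussian entropy of $(Y,Y')$ in each macro use and of each $Y_l$ in each pico use. The power constraints and Jensen's inequality give
\begin{equation}
I(\mathbf w;O\mid\Omega)\le n_0\log_2(1+2s)+n_1\sum_lr_l.\label{eq:upper}
\end{equation}

Now we bound it from below. The decision of a user in $\mathcal U$ is a function of $(O,\Omega)$. For $l\in\mathcal J$, the input of pico BS $l$ is a function of $(Y',\Omega,Z_l)$. Hence the decision of a user in $\mathcal V_l$ is a function of $(O,\Omega,Z_l)$.

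List the chunks of the users in $\mathcal U$. Then, for each $l\in\mathcal J$ in the nesting order, append $Z_l$ followed by the chunks of the users in $\mathcal V_l$. Every entry is a function of $\mathbf w$. Apply the chain rule along this list, drop the terms of the caches, and apply Fano's inequality to the other terms. By nesting, the entries that precede the chunk of $u\in\mathcal V_l$ are functions of $Z_l$ and of the chunks $w_{-u}$ of the other users. Therefore
\begin{equation}
I(\mathbf w;O\mid\Omega)\ge\sum_{u\in\mathcal U}H(w_u\mid w_{-u})+\sum_{l\in\mathcal J}\sum_{u\in\mathcal V_l}H(w_u\mid Z_l,w_{-u})-K-D\sum_u\varepsilon_u,\label{eq:lower}
\end{equation}
where $\varepsilon_u$ is the error probability of user $u$ for this batch.

Finally, we average over the batch. Fix all locations, which determine $\mathcal U$ and the $\mathcal V_l$, and fix all requests except that of $u$. The pair $(Z_l,w_{-u})$ has entropy at most $(C_lM+K)D$. Let $Dz_i$ be its mutual information with the $i$th chunk of the library. Then $0\le z_i\le1$. As the chunks are independent, $\sum_iz_i\le C_lM+K$. The mean of $z_i$ over the request of $u$ is thus at most the total probability of the $C_lM+K$ most popular chunks, which is at most $S_l+K/M$.

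It follows that the mean of $H(w_u\mid Z_l,w_{-u})$ is at least $D(1-S_l-K/M)$. The same argument without a cache shows that the mean of $H(w_u\mid w_{-u})$ is at least $D(1-K/M)$. If $\varepsilon$ is the error probability of the scheme, \eqref{eq:upper} and \eqref{eq:lower} give
\[
\frac{\Lambda_0(a)+\sum_lQ_l(a,r_l)}{\lambda_S}-\frac KM-\frac1D-\varepsilon\le\frac{\mathbb E[n_0]\log_2(1+2s)+\mathbb E[n_1]\sum_lr_l}{KD}.
\]
Choose a subsequence of schemes along which $\lambda_S(\mathbb E[n_0],\mathbb E[n_1])/(WKD)$ converges. Its limit $(t,f)$ satisfies the lemma for all $a,r_1,\dots,r_L$.

\section*{Appendix B: Proof of Lemma~\ref{lem:code}}

Let $\mathcal I$ be the set of users in $\mathcal K_l$, let $\mathcal H\subseteq\mathcal I$ be the hits, and let $\mathcal I(a)\triangleq\{u\in\mathcal I:R_0(u)\le a\}$. Put $e_u\triangleq\lfloor kR_l(u)\rfloor$. We regard chunks and packets as elements of the field with $2^D$ elements.

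The pico BS will send a vector $\mathbf v$ of $\max_ue_u$ packets. The level of $v_j$ is the smallest pico rate of a user with $e_u\ge j$. Then user $u$ receives $v_1,\dots,v_{e_u}$, and at most $kr$ packets have level at most $r$.

Call $\mathcal X\subseteq\mathcal I$ \emph{independent} if its members can be given distinct positive integers $j_u\le e_u$. These are the independent sets of a transversal matroid \cite{Oxley}. By the deficiency form of Hall's theorem, its rank satisfies
\begin{equation}
|\mathcal X|-\rk\mathcal X=\max_{r\ge0}\big[\,|\{u\in\mathcal X:R_l(u)\le r\}|-\lfloor kr\rfloor\,\big].\label{eq:hall}
\end{equation}

The matroid can be represented by row vectors $\mathbf g_u$ supported on the first $e_u$ coordinates. To see this, regard their entries as indeterminates. Each independent set has a maximal minor that is a nonzero polynomial of degree at most $K$. The product of these minors has degree at most $K2^K<2^D$, so it is nonzero at some choice of entries. Conversely, a nonzero maximal minor has a nonzero term, which supplies distinct indices $j_u\le e_u$. Note that user $u$ can compute $\mathbf g_u\mathbf v$.

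Order the users by increasing macro rate. The \emph{greedy basis} of a set is obtained by scanning the set in this order and keeping each user that preserves independence. It meets every initial segment of the set in a basis of that segment. Let $\mathcal G$ be the greedy basis of $\mathcal H$, let $\mathcal E\triangleq\mathcal I(B_l)\cup\mathcal G$, and let $\mathcal P$ be the greedy basis of $\mathcal E$. Define $\mathbf v$ as a fixed linear function of $(w_u)_{u\in\mathcal P}$ such that
\[
\mathbf g_u\mathbf v=w_u,\qquad u\in\mathcal P .
\]
The macro BS computes $\mathbf v$ and sends three kinds of packets.
\begin{enumerate}
\item For $u\in\mathcal E\setminus\mathcal P$, it sends $y_u\triangleq w_u-\mathbf g_u\mathbf v$ at level $\min\{R_0(u),B_l\}$.
\item It chooses $|\mathcal P|-|\mathcal G|$ members of $\mathcal P$ that extend $\mathcal G$ to a basis of $\mathcal E$, and sends their chunks at level $B_l$.
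\item For $u\in\mathcal I\setminus\mathcal E$, it sends $w_u$ at level $R_0(u)$.
\end{enumerate}

The pico BS receives all packets of the first two kinds. For $u\in\mathcal G$ it has $w_u$ in its cache, so it knows $\mathbf g_u\mathbf v$, which equals $w_u$ or $w_u-y_u$. With the packets of the second kind, it knows $\mathbf g_u\mathbf v$ on a basis of $\mathcal E$, and hence on all of $\mathcal E$. In particular it knows $(w_u)_{u\in\mathcal P}$, so it can compute and send $\mathbf v$. Each user then obtains its chunk as $\mathbf g_u\mathbf v$, as $y_u+\mathbf g_u\mathbf v$, or directly.

It remains to count the macro packets of level at most $a$. If $a<B_l$, they are the $y_u$ with $u\in\mathcal I(a)\setminus\mathcal P$. Since $\mathcal I(a)$ is an initial segment of $\mathcal E$, there are $|\mathcal I(a)|-\rk\mathcal I(a)$ of them. By \eqref{eq:hall}, this equals \eqref{eq:count}. If $a\ge B_l$, their number is
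\begin{align}
(|\mathcal E|-|\mathcal P|)+(|\mathcal P|-|\mathcal G|)+|\mathcal I(a)\setminus\mathcal E|
&=|\mathcal I(a)\cup\mathcal G|-|\mathcal G|\nonumber\\
&=|\mathcal I(a)|-\rk(\mathcal H\cap\mathcal I(a)).\label{eq:high}
\end{align}
This is the number of misses in $\mathcal I(a)$ plus the quantity \eqref{eq:hall} for $\mathcal X=\mathcal H\cap\mathcal I(a)$. The sum again equals \eqref{eq:count}.

\section*{Appendix C: Proof of Theorem~\ref{thm:main}}

With $\gamma_0=1/2$, the pair $(t,f)$ of Lemma~\ref{lem:conv} satisfies \eqref{eq:cut}. With $\gamma_0=1$, the logarithm in the lemma is at most $a+1$, and the left side vanishes for $a<R_{\min}$. So $((1+1/R_{\min})t,f)$ satisfies \eqref{eq:cut}. This proves both lower bounds on $\tau^\circ$.

For the upper bounds, consider levels $a_1<\dots<a_m$ in $[R_{\min},R_{\max}]$, and put $s_j\triangleq2^{a_j}-1$. Let $d_j$ be the total rate of the layers $1,\dots,j$, with $d_0=0$. Let $\pi_j$ be the total power of the layers $j,\dots,m$, with $\pi_{m+1}=0$. Choose the powers so that
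\[
\pi_j+1/s_j=2^{d_j-d_{j-1}}(\pi_{j+1}+1/s_j).
\]
By Gaussian superposition coding \cite[Ch.~5]{EK}, at any smaller layer rates, every receiver with SNR at least $s_j$ can decode the layers $1,\dots,j$ reliably. The error probability of the random code is the same for all messages, so this holds for any joint law of the packets. Solving the recursion, with $1/s_{m+1}\triangleq0$, gives
\[
\pi_1=\sum_{j=1}^m\frac{2^{d_j}-2^{d_{j-1}}}{s_j}=\sum_{j=1}^m(2^{d_j}-1)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big).
\]
If $d_j\le a_j$ for all $j$, then $\pi_1\le1+\sum_{j<m}(1-s_j/s_{j+1})\le1+\ln(s_m/s_1)\le\Gamma$. Suppose instead that $d_j\le\kappa a_j$, where $\kappa\triangleq1-(\log_2\Gamma)/R_{\min}>0$. Then $2^{d_j}-1\le s_j/\Gamma$, and so $\pi_1\le1$.

Consequently, suppose that a BS has at most $ka$ packets of level at most $a$, for every $a$. For any $\delta>0$, it can deliver them in $\lceil(1+\delta)Dk\rceil$ channel uses with power $\Gamma$, or in $\lceil(1+\delta)Dk/\kappa\rceil$ uses with power $1$. The error probability vanishes as $D\to\infty$.

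Let $(t,f)$ solve Problem~\ref{prob:cut}. Apply Lemma~\ref{lem:code} in every cell with $k=KWf/\lambda_S$, and send each user in $\mathcal K_0$ its chunk at level $R_0$. Let $K\Delta$ be the largest deviation from its mean of any count $\hat Q_l(a,r)$, or of the number of users in $\mathcal K_0$ with $R_0\le a$. The law of $\Delta$ does not depend on $M$. By the multivariate Glivenko--Cantelli theorem, $\mathbb E[\Delta]\to0$ as $K\to\infty$.

By \eqref{eq:count} and \eqref{eq:cut}, the macro BS has at most $KWat/\lambda_S+(L+1)K\Delta+L$ packets of level at most $a$. It has none below $R_{\min}$. Hence it has at most $k_0a$ such packets, where
\[
k_0\triangleq\frac{KWt}{\lambda_S}+\frac{(L+1)K\Delta+L}{R_{\min}} .
\]
Take $M=K^2$ and let $D\to\infty$. The error probability vanishes for each batch, and thus on average. Then let $K\to\infty$ and $\delta\to0$. Since $\lambda_S\mathbb E[k_0+k]/(WK)\to T$, a diagonal sequence of schemes gives both upper bounds.

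\section*{Appendix D: Proofs of Lemma~\ref{lem:region} and Theorem~\ref{thm:region}}

We omit $l$ and $f$ from $\psi$, $\theta$ and $\mathcal A$, and all sets below are subsets of $\mathcal K_l$. For $a<a'$, the difference $\Lambda_l(a',r)-\Lambda_l(a,r)$ is nondecreasing in $r$. So $\theta(a)$ is at least as good at $a'$ as any smaller $r$, and $\theta(a')\ge\theta(a)$. Evaluating each of the two maxima at the maximizer of the other gives
\[
\lambda\{a<R_0\le a',\,R_l\le\theta(a)\}\le\psi(a')-\psi(a)\le\lambda\{a<R_0\le a',\,R_l\le\theta(a')\}.
\]
Sum these inequalities over a partition of $[0,a]$, note that $\psi(0)=0$, and let the mesh tend to zero. The graph of $\theta$, with its jumps filled in, has zero area. As $(R_0,R_l)$ has a density, both outer sums converge to $\lambda\{R_0\le a,\,R_l\le\theta(R_0)\}$. This proves \eqref{eq:out}.

Now fix $r$, and take any $a$ with $\theta(a)<r$. Every point outside $\mathcal A$ with $R_0\le a$ has $R_l\le r$. Hence
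\[
\lambda\{\xi\in\mathcal A:R_0\le a,\,R_l\le r\}=\Lambda_l(a,r)-\psi(a)\le Wfr .
\]
Every point of $\mathcal A$ with $R_l\le r$ has $\theta(R_0)<r$. Taking the increasing union over such $a$ proves \eqref{eq:in}.

We turn to Theorem~\ref{thm:region}. Under Assumption~\ref{asm}, we have $\mathcal E=\mathcal I$ in Appendix B. The correctness of the code and the count \eqref{eq:high} hold for any basis $\mathcal P$ of $\mathcal I$. Let $\mathcal I_{\mathcal A}$ be the set of users located in $\mathcal A$. Choose $\mathcal P$, from the locations alone, by extending a basis of $\mathcal I_{\mathcal A}$. Then $\mathbf v$ and the packets $y_u$ do not depend on the caches or on $B_l$, which is the second property.

The following estimates hold in mean and uniformly in $a$, by the Glivenko--Cantelli theorem. By \eqref{eq:hall} and \eqref{eq:in}, $|\mathcal I_{\mathcal A}\setminus\mathcal P|=o(K)$. By \eqref{eq:hall} and \eqref{eq:out}, both $|\mathcal I\setminus\mathcal P|$ and $|\mathcal I\setminus\mathcal I_{\mathcal A}|$ equal $K\psi(R_{\max})/\lambda_S+o(K)$. Thus $\mathcal P$ and $\mathcal I_{\mathcal A}$ differ in $o(K)$ users, which is the first property. By \eqref{eq:out}, for $a<B_l$ the cell uses $K\psi(a)/\lambda_S+o(K)$ macro packets of level at most $a$. Since $\psi(a)=\Phi_l(a,f)$ for such $a$, the argument of Appendix C applies, with $\mathbb E[k_0]$ changed by $o(K)$.

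\section*{Appendix E: Proof of Theorem~\ref{thm:gain}}

Let $F$ be the load of a BS, and put $\sigma\triangleq\sup_aF(a)/a$. Clearly $\sigma\le\int dF(a)/a$. Integration by parts gives
\[
\int\frac{dF(a)}a=\frac{F(R_{\max})}{R_{\max}}+\int_{R_{\min}}^{R_{\max}}\frac{F(a)}{a^2}\,da\le\sigma\Big(1+\ln\frac{R_{\max}}{R_{\min}}\Big).
\]
This proves the two inequalities that involve $\tau^*$.

Under forwarding, each bit counted on the left of \eqref{eq:cut} loads the macro BS at a rate at most $a$, or loads some pico BS $l$ at a rate at most $r_l$. Hence $T\le T_{\rm fw}$.

Next, let $(t,f)$ solve Problem~\ref{prob:cut}. Under Assumption~\ref{asm},
\[
\Phi_l(a,f)=\begin{cases}\psi_l(a,f),&a<B_l,\\(1-S)\lambda_l+S\psi_l(a,f/S),&a\ge B_l.\end{cases}
\]
We evaluate two forwarding policies using Lemma~\ref{lem:region}.

In the first policy, pico BS $l$ serves all requests from $\mathcal A_l(f)$. This takes pico time at most $f$. The macro load of cell $l$ at rates at most $a$ is $\psi_l(a,f)$ if $a<B_l$, and $(1-S)\lambda_l+S\psi_l(a,f)$ otherwise. In the latter case, both $(1-S)\lambda_l$ and $\psi_l(a,f)$ are at most $\Phi_l(a,f)$. So macro time $(1+S)t$ suffices.

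In the second policy, pico BS $l$ serves the misses from $\mathcal A_l(f)$ and the hits from $\mathcal A_l(f/S)$. This takes pico time at most $(1-S)f+f$. The macro load of cell $l$ at rates at most $a$ is $(1-S)\psi_l(a,f)+S\psi_l(a,f/S)\le\Phi_l(a,f)$ if $a<B_l$, and exactly $\Phi_l(a,f)$ otherwise. So macro time $t$ suffices.

Averaging the two bounds with weights $1-S$ and $S$ gives
\[
T_{\rm fw}\le(1-S)(T+St)+S\big(T+(1-S)f\big)=\big(1+S(1-S)\big)T .
\]

Finally, consider the first network of Section~\ref{sec:ex} with $\phi=S$, for which $T=1$. Suppose that forwarding with superposition uses times $(t,f)$. The shadowed demand served directly by the macro BS is at most $\epsilon t$, and all other shadowed misses are transmitted twice. Hence $t+f\ge1+S(1-S)-\epsilon t$, so $T_{\rm fw}\ge(1+S(1-S))/(1+\epsilon)$.

To meet Assumption~\ref{asm}, multiply the user rates by location-dependent factors in $[1-\epsilon,1]$ so that they have a joint density. Both $T$ and $T_{\rm fw}$ are nonincreasing in the rates and homogeneous of degree $-1$. So $T_{\rm fw}$ does not decrease, while $T\le1/(1-\epsilon)$. Letting $\epsilon\to0$ shows that the factor $1+S(1-S)$ is best possible.

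\end{document}
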